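# ON THE EFFICIENCY OF LEAST SQUARES ESTIMATORS OF FOURIER COEFFICIENTS UNDER MINIMAL SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function $f$ on the $d$-dimensional torus is observed, with errors of finite variance, at $n$ independent random points. Their density $\varrho$ is unknown and bounded away from zero. The function $f$ has smoothness $\beta>0$ in $L^2$ and $\varrho$ has smoothness $\gamma>0$ in the uniform norm, both in the periodic sense. It is proved that for $\beta+\gamma>d/2$ the ordinary least squares fit of a trigonometric polynomial with about $n/\log^2 n$ terms estimates each Fourier coefficient of $f$ efficiently, uniformly on smoothness balls. No density estimate, sample splitting, bias correction or knowledge of $\beta$ and $\gamma$ is needed. For $\beta+\gamma\le d/2$ and normal errors, no estimator is uniformly efficient. The proof uses translation invariance to control the bias caused by inverting the random Gram matrix. The method also gives the efficiency of least squares imputation for a mean with responses missing at random, provided the covariate density is smooth enough. The positive results extend to spheres and other compact homogeneous spaces.

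2020 *Mathematics Subject Classification*: Primary 62G08, 62G20.

*Key words and phrases*: Fourier coefficients, least squares method, random design, semiparametric efficiency, plug-in estimator.

## 1. Introduction

Suppose that $y_i=f(x_i)+\eta_i$, $i=1,\dots,n$, where the points $x_i$ lie on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $f\in L^2(\mathbb T^d)$ is unknown. The pairs $(x_i,\eta_i)$ are independent and identically distributed, $x_i$ has an unknown density $\varrho$, and
$$E(\eta_i\mid x_i)=0,\qquad E(\eta_i^2\mid x_i)\le\sigma^2 .$$
Densities, integrals and norms refer to normalized Lebesgue measure.

Let $e_1=1,e_2,\dots$ be the real trigonometric orthonormal system, ordered by the Euclidean length of the frequency. For $L\ge1$, let $\Pi_L$ be the span of those $e_k$ whose frequency has length at most $L$. Put
$$N=\dim\Pi_L,\qquad v=(e_1,\dots,e_N)^T,\qquad c_k=\int fe_k,\qquad p_N=\sum_{k>N}c_k^2 .$$
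The least squares estimator $\widehat c^N=(\widehat c_1,\dots,\widehat c_N)^T$ solves
$$G_n\widehat c^N=\frac1n\sum_{i=1}^ny_iv(x_i),\qquad G_n=\frac1n\sum_{i=1}^nv(x_i)v(x_i)^T, \tag{1}$$
and the fitted function is $\widehat f_N=v^T\widehat c^N$.

Popiński [11] showed that, for fixed $N$, the vector $\widehat c^N$ tends in probability to $G^{-1}g$, where $G=\int vv^T\varrho$ and $g=\int fv\varrho$. For constant $\varrho$ this limit is the vector of Fourier coefficients, but in general it is not. He also proved consistency in the prediction error when $\varrho$ is bounded, $N\to\infty$ and $N/n\to0$. We ask how well the coefficients themselves are estimated when $N$ grows, and whether another method can do better.

We measure smoothness by the speed of approximation. For $s>0$ and $p\in\{2,\infty\}$ let
$$A_p^s(B)=\{u:\ \|u\|_p\le B,\ \ \operatorname{dist}_p(u,\Pi_t)\le Bt^{-s}\text{ for all }t\ge1\}.$$
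These are balls in the periodic Nikol'skii space ($p=2$) and Hölder–Zygmund space ($p=\infty$) of order $s$ [9]. They contain Sobolev and Hölder balls, respectively. Let $R^\gamma(B)$ be the set of densities $\varrho\in A^\gamma_\infty(B)$ with $\varrho\ge1/B$. Throughout, $B\ge2$.

For $f\in A_2^\beta(B)$ and $\varrho\in R^\gamma(B)$, the bias of $\widehat c_k$ has two parts. The first, $(G^{-1}g)_k-c_k$, is of order at most $L^{-\beta-\gamma}$; this product form goes back to Newey [7]. The second comes from the nonlinear dependence of (1) on $G_n$, and the usual bound for it is $(N/n)L^{-\beta}$ up to logarithms. Both bounds can be made $o(n^{-1/2})$ only if $2\beta+\gamma>d$.

The second part is a familiar obstacle. Newey and Robins [8] asked whether simple series estimators of linear functionals can be efficient under the minimal condition of Robins et al. [14], namely that two smoothness exponents add up to more than $d/2$. For plug-in estimators they succeeded with the Haar basis when both exponents are at most one, and with splines when $\beta\ge d/2$. Arbitrary exponents are covered by higher order $U$-statistic corrections [6], [13]. Han and Ding [5] prove efficiency of least squares imputation under approximation and growth conditions on the sieve. Portier and Segers [12] treat least squares integration with $N^2=o(n)$. Delyon and Portier [3] estimate linear functionals of $f$ at the rate $n^{-1/2}$ through a kernel estimate of a density of smoothness greater than $d$.

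We show that for the trigonometric system the second part of the bias is $O((N/n)L^{-\beta-\gamma})$, so it needs no correction. This holds for all $d$, $\beta$ and $\gamma$, provided that
$$N\le n/\log^2n . \tag{2}$$

Section 2 proves that means of holomorphic functions of $G_n$ depend smoothly on $\varrho$, with bounds free of $n$ and $N$. Section 3 derives an expansion of linear functionals of $\widehat f_N$. Section 4 contains the main result: for normal errors, a uniformly efficient estimator of $c_k$ on $A_2^\beta(B)\times R^\gamma(B)$ exists if and only if $\beta+\gamma>d/2$, and in that case (1) with the largest $N$ allowed by (2) is one. Section 5 treats missing responses, and Section 6 treats other homogeneous spaces.

## 2. Smooth dependence on the design density

We assume (2) from now on. The letter $C$ denotes constants depending only on $d$, $B$, the smoothness exponents and the orders of the derivatives involved. From Section 4 on they may also depend on $k$ and $\sigma$. We always take $n$ larger than a constant of the same kind.

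Write $\tau_hu(x)=u(x-h)$. We use four properties of the trigonometric system.

* **(T1)** $N\asymp L^d$, $v(x+h)=U_hv(x)$ with $U_h$ orthogonal, and $|v(x)|^2=N$. In particular, $\|u\|_\infty\le\sqrt N\|u\|_2$ on $\Pi_L$.
* **(T2)** There are points $z_1,\dots,z_M$, $M\ge N$, with $\sum_jv(z_j)v(z_j)^T\le C_0NI$, where $C_0\ge1$ does not depend on $L$. (The regular grid with $M=(2\lfloor L\rfloor+1)^d$ points gives the sum $MI$.)
* **(T3)** Each partial derivative maps $\Pi_L$ into itself, with norm at most $L$ in both $L^2$ and $L^\infty$. Moreover, $\operatorname{dist}_2(u,\Pi_L)\le L^{-2l}\|\Delta^lu\|_2$ for $l=1,2,\dots$
* **(T4)** $\Pi_L\cdot\Pi_L\subset\Pi_{2L}$. Hence $A_\infty^s(B)\cdot A_p^s(B)\subset A^s_p(C)$.

Put $V(z)=v(z)v(z)^T/n$. For $m\le n$ let $G_m=\sum_{i\le m}V(x_i)$; note that the divisor stays $n$. Let $\lambda=1/(16B)$, let $\mathcal K$ be the set of real symmetric matrices $A\ge\lambda I$, and let $\chi$ be the indicator of $\mathcal K$. An expression with the factor $\chi(A)$ is taken to be zero for $A\notin\mathcal K$. Adding $V(z)$ maps $\mathcal K$ into itself.

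Let $\mathcal R$ be the convex set of continuous densities $\varrho\ge1/(2B)$. For $\varrho\in\mathcal R$ and $n/2\le m\le n$ we have $EG_m\ge4\lambda I$ and $0\le V(z)\le(N/n)I$. The matrix Chernoff inequality [15] therefore gives
$$\Pr(G_m\not\ge2\lambda I)\le Ne^{-\lambda n/(2N)}\le\varepsilon_n,\qquad \varepsilon_n=e^{-(\lambda/4)\log^2n}. \tag{3}$$
The sequence $\varepsilon_n$ decreases faster than any power of $n$.

Let $\mathcal U_\delta$ be the set of complex $N\times N$ matrices at distance less than $\delta$ from $\mathcal K$ in the operator norm. For a continuous real function $\phi$ with $\int\phi=0$ define
$$\nabla_\phi F(A)=n\int\phi(z)F(A+V(z))\,dz .$$
A Lipschitz estimate would bound this only by a multiple of $N$. The first lemma removes that factor. The averaging over roots of unity in its proof is the device of Aron and Globevnik [1].

**Lemma 2.1.** *Let $\delta,\epsilon>0$ and $C_0N/n\le\epsilon/2$. Let $F$ be a holomorphic map of $\mathcal U_{\delta+\epsilon}$ into the unit ball of a complex Banach space. Then $\nabla_\phi F$ is holomorphic on $\mathcal U_\delta$ and is bounded there by $2C_0\|\phi\|_\infty/\epsilon$.*

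*Proof.* Holomorphy is clear. Assume $\|\phi\|_\infty\le1$ and fix $A\in\mathcal U_\delta$. Expand $F(A+H)=\sum_{m\ge0}F_m(H)$ in homogeneous polynomials. Cauchy's estimate gives $\|F_m(H)\|\le(\|H\|/\epsilon)^m$.

Fix $h\in\mathbb T^d$ and put $V_j=V(z_j+h)$ and $\vartheta=C_0N/n$. By (T1) and (T2), $\sum_jV_j\le\vartheta I$. For complex numbers $|t_j|\le1$ and complex unit vectors $\xi,\xi'$,
$$\Big|\sum_jt_j\langle V_j\xi,\xi'\rangle\Big|\le\sum_j\langle V_j\xi,\xi\rangle^{1/2}\langle V_j\xi',\xi'\rangle^{1/2}\le\vartheta .$$
Thus $\|\sum_jt_jV_j\|\le\vartheta$.

Given $m\ge1$, choose the $t_j$ independently, with $t_j$ uniform on the $m$th roots of $\phi(z_j+h)$. A monomial of degree $m$ in $t_1,\dots,t_M$ has mean zero unless it is one of the powers $t_j^m$. Therefore
$$\sum_j\phi(z_j+h)F_m(V_j)=EF_m\Big(\sum_jt_jV_j\Big),$$
and the right side has norm at most $(\vartheta/\epsilon)^m$. Integration over $h$ yields
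$$M\Big\|\int\phi(z)F_m(V(z))\,dz\Big\|\le(\vartheta/\epsilon)^m .$$
The term $m=0$ contributes nothing to $\nabla_\phi F$, because $\int\phi=0$. Hence
$$\|\nabla_\phi F(A)\|\le\frac nM\sum_{m\ge1}(\vartheta/\epsilon)^m\le\frac{2C_0}\epsilon .\qquad∎$$

**Lemma 2.2.** *Let $F$ be a holomorphic map of $\mathcal U_{\lambda/2}$ into the unit ball of a complex Banach space, and let $n-2\le m\le n$. Consider the polynomial map*
$$\Phi(\varrho)=\int(\chi F)\Big(\sum_{i\le m}V(x_i)\Big)\prod_{i\le m}\varrho(x_i)\,dx_1\dots dx_m$$
*on $C(\mathbb T^d)$. For each fixed $l\ge0$, all $\varrho\in\mathcal R$ and all continuous real $\phi_1,\dots,\phi_l$ with zero integrals,*
$$\|\Phi^{(l)}(\varrho)[\phi_1,\dots,\phi_l]\|\le C\prod_{j\le l}\|\phi_j\|_\infty . \tag{4}$$

*Proof.* The case $l=0$ is trivial. Let $l\ge1$ and $\|\phi_j\|_\infty\le1$. By symmetry the derivative equals
$$\frac{m!}{(m-l)!}\,E\int(\chi F)\Big(G_{m-l}+\sum_{j\le l}V(\zeta_j)\Big)\prod_{j\le l}\phi_j(\zeta_j)\,d\zeta_1\dots d\zeta_l .$$
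If $G_{m-l}\in\mathcal K$, then $\chi=1$ throughout the integral, which therefore equals $n^{-l}\nabla_{\phi_1}\cdots\nabla_{\phi_l}F(G_{m-l})$. Applying Lemma 2.1 $l$ times with $\epsilon=\lambda/(4l)$ bounds its norm by $Cn^{-l}$. If $G_{m-l}\notin\mathcal K$, the integral has norm at most one. By (3), this event contributes at most $n^l\varepsilon_n\le C$. ∎

The next lemma converts smoothness in $\varrho$ into smoothness in $x$. Measuring the regularity of an operator through a group action is a standard idea; see for example [4].

**Lemma 2.3.** *Let $\Phi$ be a smooth map from a neighbourhood of $\mathcal R$ in $C(\mathbb T^d)$ into the bounded operators on $L^2$. Suppose that it satisfies (4) for each $l$, and that*
$$\Phi(\tau_h\varrho)\tau_h=\tau_h\Phi(\varrho)\qquad(\varrho\in\mathcal R,\ h\in\mathbb T^d). \tag{5}$$
*If $\varrho\in R^\gamma(B)$ and $q\in A_2^\gamma(B')$, then $\Phi(\varrho)q\in A_2^\gamma(CB')$.*

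*Proof.* We may take $B'=1$. For $j\ge0$ choose $\varrho_j,q_j\in\Pi_{2^j}$ with
$$\int\varrho_j=1,\qquad\|\varrho-\varrho_j\|_\infty\le2B\,2^{-j\gamma},\qquad\|q-q_j\|_2\le2^{-j\gamma}.$$
Then $\varrho_j\in\mathcal R$ for all $j$ beyond a constant. Since $\|\Phi(\varrho)q\|_2\le C$, only these $j$ need be considered. Put $u_j=\Phi(\varrho_j)q_j$. By (4) with $l=0,1$ and the convexity of $\mathcal R$,
$$\|\Phi(\varrho)q-u_j\|_2\le C2^{-j\gamma}.$$

Fix an even integer $l>\gamma$, and let $\partial^i$ denote any partial derivative of order $i$. Write $\varrho_j$ and $q_j$ as telescoping sums and use (T3). For $1\le i\le l$ this gives
$$\|\partial^i\varrho_j\|_\infty+\|\partial^iq_j\|_2\le C\sum_{j'\le j}2^{j'(i-\gamma)}\le C2^{ji(1-\gamma/l)},$$
because $i-\gamma\le i(1-\gamma/l)$ and the latter number is positive. Also $\|q_j\|_2\le2$.

By (5), $\tau_hu_j=\Phi(\tau_h\varrho_j)\tau_hq_j$, which is a smooth $L^2$-valued function of $h$. Differentiating at $h=0$ expresses $\partial^lu_j$ as a sum of boundedly many terms
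$$\Phi^{(s)}(\varrho_j)[\partial^{i_1}\varrho_j,\dots,\partial^{i_s}\varrho_j]\,\partial^{i_0}q_j,\qquad i_0+\dots+i_s=l,\quad i_1,\dots,i_s\ge1 .$$
The functions in brackets have zero integrals, so (4) gives $\|\partial^lu_j\|_2\le C2^{j(l-\gamma)}$. By (T3), $\operatorname{dist}_2(u_j,\Pi_{2^j})\le C2^{-j\gamma}$, and the assertion follows. ∎

In particular, multiplication by $1/\varrho$ satisfies the hypotheses. Thus $q/\varrho\in A_2^\gamma(CB')$ whenever $\varrho\in R^\gamma(B)$ and $q\in A_2^\gamma(B')$.

## 3. Expansion of linear functionals of the estimator

Fix $\varrho\in R^\gamma(B)$, an exponent $\alpha\ge\gamma$ and a function $w\in A_2^\alpha(B)$. Put $q=w\varrho\in A_2^\gamma(C)$ and $q^N=\int qv$. We study $\int\widehat f_Nq$ as an estimator of $\int fq$. Fourier coefficients correspond to $w=e_k/\varrho$.

Let $Pu=v^TG^{-1}\int u\varrho v$ be the orthogonal projection onto $\Pi_L$ in $L^2(\varrho)$, and let $r=f-Pf$. Then
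$$\|u-Pu\|_2\le B\operatorname{dist}_2(u,\Pi_L),\qquad\|r\|_2\le B\sqrt{p_N},\qquad r\varrho\perp\Pi_L . \tag{6}$$

Define the empirical weight function and two related means by
$$\widehat w_m=\chi(G_m)\,v^TG_m^{-1}q^N,\qquad\overline w_m=E\widehat w_m,\qquad u_m=E\Big(\frac{h_m}{1+h_m}\,\widehat w_m\Big),$$
where $h_m=\chi(G_m)v^TG_m^{-1}v/n\ge0$. Note that $\widehat w_m,\overline w_m\in\Pi_L$ and $\|\widehat w_m\|_\infty\le C\sqrt N$. On the event $\mathcal E=\{G_n\in\mathcal K\}$, equation (1) gives
$$\int(\widehat f_N-f)q=-\int rq+S_n+\frac1n\sum_{i\le n}\widehat w_n(x_i)\eta_i, \tag{7}$$
where
$$S_m=\frac1n\sum_{i\le m}\widehat w_m(x_i)r(x_i).$$

If $G_m\in\mathcal K$, the Sherman–Morrison formula shows that
$$\widehat w_{m+1}(x_{m+1})=\frac{\widehat w_m(x_{m+1})}{1+h_m(x_{m+1})}. \tag{8}$$
Together with (3), this gives, for $m\in\{n-2,n-1\}$ and uniformly in $x$,
$$E\big(\widehat w_{m+1}(x_{m+1})\mid x_{m+1}=x\big)=\overline w_m(x)-u_m(x)+O(\sqrt N\varepsilon_n). \tag{9}$$

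**Lemma 3.1.** *For $m\in\{n-2,n-1\}$ we have $u_m\in A_2^\gamma(CN/n)$. Moreover,*
$$|ES_n|\le C\sqrt{p_N}\,\frac NnL^{-\gamma}.$$

*Proof.* For $A\in\mathcal U_{\lambda/2}$ we have $\|A^{-1}\|\le2/\lambda$. Hence the function $h_A=v^TA^{-1}v/n$ satisfies $|h_A|\le2N/(\lambda n)\le1/2$. The operator on complex $L^2$ given by
$$F(A)u=\frac{h_A}{1+h_A}\,v^TA^{-1}\int uv$$
is therefore holomorphic in $A$, with norm at most $CN/n$.

Let $\Phi$ be built from $F$ as in Lemma 2.2, so that $u_m=\Phi(\varrho)q$. Translating the sample by $h$ replaces $G_m$ by $U_hG_mU_h^T$. This leaves $\chi$ unchanged, and $F(U_hAU_h^T)\tau_h=\tau_hF(A)$. Thus (5) holds. Lemmas 2.2 and 2.3, applied after division by $CN/n$, prove the first assertion.

By symmetry, $ES_n=E\,\widehat w_n(x_n)r(x_n)$. Since $r\varrho$ is orthogonal to $\overline w_{n-1}$, formula (9) gives
$$ES_n=-\int r\varrho\,u_{n-1}+O\big(\sqrt{Np_N}\,\varepsilon_n\big).$$
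By the same orthogonality, the integral is at most $\|r\varrho\|_2\operatorname{dist}_2(u_{n-1},\Pi_L)$ in absolute value. The error term is negligible, as $L\le Cn$. ∎

To control the variance of $S_n$ we need a uniform bound on the weights. Put
$$\Lambda=1+\sqrt N\log(2L)\Big(L^{-\alpha}+\frac NnL^{-\gamma}\Big).$$

**Lemma 3.2.** *For $m\in\{n-2,n-1\}$ we have $E\|\widehat w_m\|_\infty^2\le C\Lambda^2$.*

*Proof.* We first bound the mean. Take expectations in the identity
$$\frac1n\sum_{i\le m+1}\widehat w_{m+1}(x_i)v(x_i)=\chi(G_{m+1})\,q^N,$$
use (9), and multiply by $v(x)^TG^{-1}$. Uniformly in $x$, we get
$$\overline w_m=\frac n{m+1}Pw+Pu_m+O(N^{3/2}\varepsilon_n). \tag{10}$$

Let $u\in A_2^s(B')$. Write $Pu$ as a telescoping sum along the best $L^2$ approximations of $u$ from $\Pi_{2^j}$, $1\le 2^j\le L$. By (T1) and (6),
$$\|Pu\|_\infty\le CB'\sum_{1\le 2^j\le L}2^{j(d/2-s)}\le CB'\big(1+\sqrt N\log(2L)L^{-s}\big).$$
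Hence (10) and Lemma 3.1 give $\|\overline w_m\|_\infty\le C\Lambda$.

For the fluctuations, write $[Z]_p=(E|Z|^p)^{1/p}$. We use the following consequence of [2, Theorem 2]. Let $Z$ be a function of independent variables $x_1,\dots,x_m$, and let $Z^{(i)}$ be its value after $x_i$ is replaced by an independent copy $x_i'$. Then for $p\ge2$,
$$[Z-EZ]_p\le4\sqrt p\,[\sqrt\Gamma\,]_p,\qquad\Gamma=\sum_iE\big((Z-Z^{(i)})^2\mid x_1,\dots,x_m\big). \tag{11}$$

Take $Z=\widehat w_m(x)$ and put $W=\|\widehat w_m\|_\infty$. Suppose first that $G_m\ge2\lambda I$. Then every resampled Gram matrix lies in $\mathcal K$. With $K(x,y)=v(x)^TG_m^{-1}v(y)$, the resolvent identity gives
$$\widehat w_m(x)-\widehat w_m^{(i)}(x)=\frac1n\Big(K(x,x_i')\widehat w_m^{(i)}(x_i')-K(x,x_i)\widehat w_m^{(i)}(x_i)\Big).$$
Since $|K|\le N/(2\lambda)$, it follows that $\|\widehat w_m^{(i)}\|_\infty\le2W$. Furthermore,
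$$\frac1n\sum_{i\le m}K(x,x_i)^2=K(x,x)\le CN,\qquad\int K(x,y)^2\varrho(y)\,dy\le CN .$$
Thus $\Gamma\le CW^2N/n$ on this event. On its complement, $\Gamma\le CnN$.

Choose $p=(\lambda/4)\log n$, so that $\varepsilon_n^{1/p}=1/n$. By (3) and (11),
$$[\widehat w_m(x)-\overline w_m(x)]_p\le C\sqrt{pN/n}\,([W]_p+1).$$
By (T3), the supremum norm on $\Pi_L$ is at most twice the maximum over a fixed net of at most $CN$ points. Since $(CN)^{1/p}\le C$, we obtain
$$[W]_p\le C\Lambda+C\sqrt{pN/n}\,([W]_p+1).$$
Here $[W]_p$ is finite, and $pN/n\le1/\log n$ by (2). Hence $[W]_p\le C\Lambda$ for large $n$. ∎

**Lemma 3.3.** $\operatorname{Var}S_n\le Cp_N\Lambda^2/n$.

*Proof.* The Efron–Stein inequality and symmetry give $\operatorname{Var}S_n\le nE(S_n-S_{n-1})^2$.

When $G_m\in\mathcal K$, let $\widehat r_m\in\Pi_L$ be the least squares fit to $r(x_1),\dots,r(x_m)$. Then
$$S_m=\int\widehat r_mq,\qquad\lambda\|\widehat r_m\|_2^2\le\frac1n\sum_{i\le m}r(x_i)^2 . \tag{12}$$
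If $G_{n-1}\in\mathcal K$, subtracting the two sets of normal equations yields
$$S_n-S_{n-1}=\frac1n\widehat w_n(x_n)\big(r(x_n)-\widehat r_{n-1}(x_n)\big).$$
Use (8), integrate over $x_n$, and apply (12) and symmetry. This gives
$$E\chi(G_{n-1})(S_n-S_{n-1})^2\le\frac C{n^2}E\Big(\|\widehat w_{n-1}\|_\infty^2\big(\|r\|_2^2+r(x_{n-1})^2\big)\Big). \tag{13}$$
By the resolvent identity,
$$\|\widehat w_{n-1}\|_\infty\le2\|\widehat w_{n-2}\|_\infty+C\sqrt N\,(1-\chi(G_{n-2})),$$
and the right side is independent of $x_{n-1}$. So Lemma 3.2, (3) and (6) bound (13) by $Cp_N\Lambda^2/n^2$.

If $G_{n-1}\notin\mathcal K$, then $S_{n-1}=0$, and $S_n^2\le(C/n)\sum_ir(x_i)^2$ by (12). For each $i$, this event is contained in the event $\sum_{j<n,\,j\ne i}V(x_j)\notin\mathcal K$, which is independent of $x_i$. Its contribution to $E(S_n-S_{n-1})^2$ is therefore at most $Cp_N\varepsilon_n$. ∎

It remains to examine the last term of (7). On $\mathcal E$ we have $\widehat w_n-Pw=v^TG_n^{-1}\xi$, where
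$$\xi=q^N-\frac1n\sum_iv(x_i)Pw(x_i).$$
This vector has mean zero, and $E|\xi|^2\le CN/n$ by (T1). Also
$$\frac1n\sum_i(\widehat w_n-Pw)^2(x_i)=\xi^TG_n^{-1}\xi\le|\xi|^2/\lambda .$$
Adding the error $w-Pw$, which is bounded by (6), we find
$$E\,1_{\mathcal E}\,\frac1n\sum_i(\widehat w_n-w)^2(x_i)\le C\Big(L^{-2\alpha}+\frac Nn\Big). \tag{14}$$

**Theorem 3.1.** *Let $0<\gamma\le\alpha$, $\varrho\in R^\gamma(B)$, $w\in A_2^\alpha(B)$ and $q=w\varrho$. Let $f\in L^2$ be arbitrary, assume (2), and put*
$$R_n=\int(\widehat f_N-f)q-\frac1n\sum_{i=1}^nw(x_i)\eta_i .$$
*For $n\ge n_0$ we have $\Pr(\mathcal E)\ge1-\varepsilon_n$ and*
$$(E\,1_{\mathcal E}R_n^2)^{1/2}\le C\sqrt{p_N}\Big(L^{-\alpha}+\frac NnL^{-\gamma}+\frac1{\sqrt n}\Big)+\frac{C\sigma}{\sqrt n}\Big(L^{-\alpha}+\sqrt{\frac Nn}\Big).$$
*The constants $C$ and $n_0$ depend only on $d,B,\alpha,\gamma$.*

*Proof.* We bound the three terms of (7). By (6),
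$$\Big|\int rq\Big|=\Big|\int r\varrho\,(w-Pw)\Big|\le C\sqrt{p_N}\,L^{-\alpha}.$$
Condition (2) implies $\sqrt{N/n}\,\log(2L)\le C$. Lemmas 3.1 and 3.3 therefore give
$$(ES_n^2)^{1/2}\le C\sqrt{p_N}\Big(\frac NnL^{-\gamma}+\sqrt{\frac Nn}\,\log(2L)\,L^{-\alpha}+\frac1{\sqrt n}\Big). \tag{15}$$
Finally, given the design, $n^{-1}\sum_i(\widehat w_n-w)(x_i)\eta_i$ is a sum of independent centred terms. Its second moment on $\mathcal E$ is at most $\sigma^2/n$ times the left side of (14). ∎

## 4. Efficiency of the coefficient estimators and choice of the order of regression

In this section, as in [11], the errors are independent of the design and have a fixed distribution with variance $\sigma^2>0$. Fix $k$ and $\beta,\gamma>0$, and let $\Theta=A_2^\beta(B)\times R^\gamma(B)$.

We call estimators $T_n$ of $c_k$ *uniformly efficient* on $\Theta$ if
$$\sqrt n\,(T_n-c_k)-\frac1{\sqrt n}\sum_{i=1}^n\frac{e_k(x_i)}{\varrho(x_i)}\eta_i\to0 \tag{16}$$
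in probability, uniformly over $(f,\varrho)\in\Theta$. The summands in (16) are values of the efficient influence function [7]. For normal errors their variance $\sigma^2\int e_k^2/\varrho$ is the information bound even when $\varrho$ is known.

**Theorem 4.1.** *Let $\beta+\gamma>d/2$, and let $N=N(n)=\dim\Pi_{L(n)}$ satisfy $k\le N\le n/\log^2n$. Then $\widehat c_k$ is uniformly efficient on $\Theta$ if and only if*
$$N\big/n^{d/(2\beta+2\gamma)}\to\infty . \tag{17}$$
*In particular, the largest $N$ allowed by (2) gives a uniformly efficient estimator for every $k$, every $B$ and all $\beta,\gamma>0$ with $\beta+\gamma>d/2$.*

*Proof.* By the remark after Lemma 2.3, $e_k/\varrho\in A_2^\gamma(C)$. After enlarging $B$, Theorem 3.1 applies with $q=e_k$ and $\alpha=\gamma$. It shows that the left side of (16) is, uniformly on $\Theta$,
$$O_P\Big(\sqrt n\,L^{-\beta-\gamma}+L^{-\beta}+L^{-\gamma}+\sqrt{N/n}\Big).$$
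Condition (17) says that $\sqrt nL^{-\beta-\gamma}\to0$, so it is sufficient. The largest admissible $N$ is of order $n/\log^2n$ and satisfies (17).

Suppose now that $L^{\beta+\gamma}=O(\sqrt n)$ along a subsequence. Let $\phi(x)=\cos(\lceil4L\rceil x^{(1)})$, where $x^{(1)}$ is the first coordinate. Take
$$\varrho=1+\epsilon L^{-\gamma}\phi,\qquad f=\epsilon L^{-\beta}e_k\phi .$$
This pair belongs to $\Theta$ for a small fixed $\epsilon>0$. Here $G=I$ and $c_k=0$, so
$$-\int re_k=(G^{-1}g)_k-c_k=\int fe_k\varrho=\tfrac12\epsilon^2L^{-\beta-\gamma}.$$
Along the subsequence, $L^\beta/\sqrt n$, $L^\gamma/\sqrt n$ and $\sqrt{N/n}\,\log(2L)$ all tend to zero; the last does so because $\beta+\gamma>d/2$. By (14) and (15), the other terms of $R_n$ are $o_P(L^{-\beta-\gamma})$. Hence $\sqrt nR_n$ does not tend to zero in probability. ∎

The ordinary confidence intervals of linear regression remain valid. Let $s_N=n^{-1}\sum_i(y_i-\widehat f_N(x_i))^2$.

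**Corollary 4.1.** *Under the assumptions of Theorem 4.1 and (17), for every $(f,\varrho)\in\Theta$,*
$$\frac{\sqrt n\,(\widehat c_k-c_k)}{\sqrt{s_N\,(G_n^{-1})_{kk}}}\to\mathcal N(0,1)\quad\text{in distribution}.$$

*Proof.* On $\mathcal E$ we have $(G_n^{-1})_{kk}=n^{-1}\sum_i\widehat w_n(x_i)^2$. By (14) and the law of large numbers, this tends to $\int e_k^2/\varrho$ in probability. The residual vector differs from $(\eta_i)$ by $(f(x_i)-\widehat f_N(x_i))$, whose mean square has expectation at most $Bp_N+\sigma^2N/n$, as in [11]. Thus $s_N\to\sigma^2$ in probability. Now apply (16) and the central limit theorem. ∎

No method succeeds outside the range of Theorem 4.1. The proof follows the method of testing two mixtures in [14], with perturbations suited to the present model.

**Theorem 4.2.** *Let the errors be normal. If $\beta+\gamma\le d/2$, no estimator of $c_k$ is uniformly efficient on $\Theta$. If $\beta+\gamma<d/2$, then for all estimators $T_n$ and every $t>0$,*
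$$\liminf_{n\to\infty}\ \sup_\Theta\Pr(\sqrt n\,|T_n-c_k|>t)\ge1/4 .$$

*Proof.* Rescaling the responses only changes the small constant $\epsilon$ below, so let $\sigma=1$.

*The two mixtures.* Fix $D\ge1$ and $R>0$. Put $J=\lceil(Dn)^{1/d}\rceil$ and divide the torus into $J^d$ equal cubes. Take a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_j$ be its copy on the $j$th cube. Let $s_j\in\{-1,1\}$ be the sign of $e_k$ at the centre of that cube, with either choice at a zero.

Put $b=\epsilon J^{-\gamma}$ and $a=R/(b\sqrt n)$. With independent symmetric signs $\zeta_j$, define
$$\varrho=1+b\sum_j\zeta_j\psi_j,\qquad f_\pm=\pm\frac a\varrho\sum_js_j\zeta_j\psi_j .$$
The derivatives of order $l\ge0$ of $\varrho-1$ and $f_\pm$ are $O(bJ^l)$ and $O(aJ^l)$, respectively. By Jackson's inequality [9], $(f_\pm,\varrho)\in\Theta$ for small fixed $\epsilon$, provided that $a\le\epsilon J^{-\beta}$. For large $n$ this holds with any $R$ and $D$ if $\beta+\gamma<d/2$, and with $D=1$ and $R\le\epsilon^2/2$ if $\beta+\gamma=d/2$. In both cases $a,b\to0$. Let $\mathbf P_\pm$ be the laws of the sample, averaged over the signs $\zeta_j$.

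*Their distance.* Every cube has probability $J^{-d}$, whatever the signs. Given which observations fall in which cubes, the data in different cubes are independent. Consider a cube with $m\ge1$ observations, rescaled to the unit cube. With respect to uniform points and standard normal responses, the two conditional densities are $Q^2(a,b)$ and $Q^2(-a,b)$ in some order, where $Q>0$ and
$$Q^2(a,b)=\frac12\prod_{i\le m}\ell_i(a,b)+\frac12\prod_{i\le m}\ell_i(-a,-b),$$
$$\ell_i(a,b)=(1+b\psi(x_i))\,e^{y_it_i-t_i^2/2},\qquad t_i=\frac{a\psi(x_i)}{1+b\psi(x_i)} .$$

For $|a|,|b|\le1/2$, the derivatives of $\log\ell_i$ in $(a,b)$ up to order three are $O(1+|y_i|)$. So a derivative of $Q$ of order $l\le3$ is bounded by $CQ\,(\sum_i(1+|y_i|))^l$, and its $L^2$ norm is at most $Cm^l$. Since $Q(-a,-b)=Q(a,b)$,
$$Q(a,b)-Q(-a,b)=\frac12\int_{-a}^a\int_{-b}^b\partial_1\partial_2Q(a',b')\,db'\,da' .$$
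The $L^2$ norm of this difference is therefore at most $Cm^2ab$.

For $m=1$ there is a further cancellation. We have $\partial_1\ell_1(0,b')=y_1\psi(x_1)$ for every $b'$, so $\partial_1Q(0,b')=0$ for every $b'$. Hence $\|\partial_1\partial_2Q(a',b')\|_2\le C|a'|$, and the norm of the difference is at most $Ca^2b$.

The squared Hellinger distance is subadditive over products. The number $m$ is binomial with mean $nJ^{-d}\le1$, so $E(m^41_{\{m\ge2\}})\le C(nJ^{-d})^2$. Consequently,
$$H^2(\mathbf P_+,\mathbf P_-)\le C\big(na^4b^2+n^2J^{-d}a^2b^2\big)\le CR^2(a^2+1/D).$$
If $R^2/D$ is small enough, the total variation distance is at most $1/2$ for large $n$. This can be arranged with a small $R$ when $\beta+\gamma=d/2$, and with any $R$ when $\beta+\gamma<d/2$.

*The coefficient.* We have
$$\int f_\pm e_k=\pm a\sum_js_j\int\frac{\zeta_j\psi_j-b\psi_j^2}{1-b^2\psi_j^2}\,e_k .$$
The random part has mean zero and variance $O(a^2J^{-d})=o(1/n)$. The other part is a Riemann sum. Thus $\sqrt n\,c_k\to\mp R\kappa$ in probability, where $\kappa=\int\psi^2\cdot\int|e_k|>0$.

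Under one of the two mixtures, the sign of $T_n$ fails to identify the mixture with probability at least $1/4$. Taking $R>t/\kappa$ proves the second assertion.

For the first assertion, note that $n^{-1/2}\sum_ie_k(x_i)f_\pm(x_i)$ has conditional variance $O(a^2)$ given the signs. Its conditional mean is
$$\pm\sqrt n\,a\sum_js_j\zeta_j\int e_k\psi_j=O_P(a).$$
Also $1/\varrho=1+O(b)$. So under both mixtures the normalized sum in (16) differs by $o_P(1)$ from the statistic $Y_n=n^{-1/2}\sum_ie_k(x_i)y_i$. If $T_n$ were uniformly efficient, then $\sqrt nT_n-Y_n\to\mp R\kappa$ in $\mathbf P_\pm$-probability. The total variation distance would then tend to one, a contradiction. ∎

The order $N\asymp n^{d/(2\beta+d)}$ balances the two terms of the prediction error bound in [11]. In the range of Theorem 4.1, this order gives uniformly efficient coefficients exactly when $\gamma>d/2$. For rougher densities one must fit more terms than prediction calls for.

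## 5. The mean with responses missing at random

Let $(x_i,\delta_i,y_i)$ be independent and identically distributed. The covariate $x_i\in\mathbb T^d$ has density $\varrho_0$ and is always observed. The response $y_i$ is observed only when the indicator $\delta_i$ equals one. Assume that $\delta_i$ and $y_i$ are independent given $x_i$, and put
$$\pi(x)=E(\delta_i\mid x_i=x),\qquad f(x)=E(y_i\mid x_i=x),\qquad\eta_i=y_i-f(x_i).$$
As before, $E(\eta_i^2\mid x_i)\le\sigma^2$. Fit $\widehat f_N$ to the complete cases, and estimate $\theta=Ey_i$ by $\widehat\theta=n^{-1}\sum_{i\le n}\widehat f_N(x_i)$.

**Theorem 5.1.** *Let $\beta>0$ and $0<\gamma\le\alpha$. Suppose that $f\in A_2^\beta(B)$, $\varrho_0\in R^\gamma(B)$, $\pi\in A_\infty^\alpha(B)$ and $1/B\le\pi\le1-1/B$. If $N\le n/(2B\log^2n)$, then, uniformly over these distributions,*
$$\sqrt n\,(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\Big(f(x_i)-\theta+\frac{\delta_i\eta_i}{\pi(x_i)}\Big)+O_P(\Delta_n),$$
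*where*
$$\Delta_n=\sqrt n\,L^{-\beta}\Big(L^{-\alpha}+\frac NnL^{-\gamma}\Big)+L^{-\alpha}+L^{-\beta}+\sqrt{\frac Nn}.$$

*Proof.* Put $\bar\pi=\int\pi\varrho_0$ and $n_1=\sum_i\delta_i$, and condition on the indicators. With probability tending to one, $n_1\ge n/(2B)$, so (2) holds with $n_1$ in place of $n$.

The complete and incomplete cases form independent samples, with covariate densities
$$\varrho=\frac{\pi\varrho_0}{\bar\pi},\qquad q=\frac{(1-\pi)\varrho_0}{1-\bar\pi}.$$
By (T4), $\varrho\in R^\gamma(C)$. Applying the remark after Lemma 2.3 to the density $\pi/\int\pi$ with exponent $\alpha$, we get
$$w=\frac q\varrho=\frac{\bar\pi}{1-\bar\pi}\Big(\frac1\pi-1\Big)\in A_2^\alpha(C).$$

The residuals of the complete cases sum to zero, because $1\in\Pi_L$. Chebyshev's inequality for the incomplete cases then gives
$$\widehat\theta-\frac1n\sum_if(x_i)=\frac1n\sum_i\delta_i\eta_i+\frac{n-n_1}n\int(\widehat f_N-f)q+O_P\Big(\frac{\|\widehat f_N-f\|_2}{\sqrt n}\Big).$$
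The function $\widehat f_N-Pf$ is the least squares fit to the values $r(x_i)+\eta_i$. Its empirical mean square has expectation at most $C(p_N+N/n)$. On $\mathcal E$ this controls its $L^2$ norm, so $\|\widehat f_N-f\|_2=O_P(L^{-\beta}+\sqrt{N/n})$.

By Theorem 3.1,
$$\int(\widehat f_N-f)q=\frac1{n_1}\sum_i\delta_iw(x_i)\eta_i+O_P(\Delta_n/\sqrt n).$$
It remains to substitute this and to use
$$\frac{n-n_1}{n_1}\cdot\frac{\bar\pi}{1-\bar\pi}=1+O_P(n^{-1/2}).\qquad∎$$

The summands in Theorem 5.1 are values of the efficient influence function [13]. If the covariate density is as smooth as $\pi$, so that $\gamma=\alpha$, then $\Delta_n$ has the order of the benchmark remainder $\Delta_n^*$ of Newey and Robins [8]. In this periodic model, plain imputation with $N\asymp n/\log^3n$ is therefore efficient whenever $\alpha+\beta>d/2$.

For a rougher covariate density, the condition $2\beta+\alpha+\gamma>d$ suffices. One takes $L=n^u$ with $u$ slightly larger than $1/(2\alpha+2\beta)$. An average treatment effect is a difference of two such means, so the same conclusions hold for it when both arms satisfy the assumptions.

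## 6. Conclusions

The positive results depend on symmetry rather than on special features of the torus. Let a compact connected Lie group act smoothly and transitively on a $d$-dimensional manifold $X$, equipped with its invariant probability measure. Let $D_1,D_2,\dots$ be the vector fields generated by a basis of the Lie algebra that is orthonormal for an invariant inner product. The operator $\Delta=\sum_sD_s^2$ is elliptic and commutes with the action.

Take for $e_k$ a real orthonormal basis of eigenfunctions of $-\Delta$, and for $\Pi_L$ the span of those with eigenvalue at most $L^2$. Define the smoothness classes by approximation from $\Pi_L$, as before. On a sphere the $e_k$ are the spherical harmonics.

**Theorem 6.1.** *Theorems 3.1 and 5.1, Corollary 4.1 and the sufficiency of (17) in Theorem 4.1 hold on $X$, with constants that also depend on $X$ and the action.*

*Proof.* Replace translations by group elements, integration over $h$ by Haar integration, and partial derivatives by the fields $D_s$. The proofs then use only (T1)–(T4), which we verify.

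Property (T1) follows from Weyl's law, the invariance of $\Pi_L$ and transitivity.

On $\Pi_L$ the operators $D_s$ are skew-symmetric and satisfy $\sum_s\|D_su\|_2^2\le L^2\|u\|_2^2$. Hence along each flow line of $D_s$, the function $u$ is an exponential sum with real frequencies of modulus at most $L$. Bernstein's inequality gives the uniform bound in (T3), and the distance bound follows from the spectral theorem.

For (T2), take $\asymp L^d$ disjoint balls of radius $\asymp1/L$, with centres $z_j$. The fields $D_s$ span every tangent space. So the Sobolev inequality on each ball, together with (T3), gives $\sum_ju(z_j)^2\le CL^d\|u\|_2^2$ for $u\in\Pi_L$. Repeating the centres a bounded number of times makes $M\ge N$.

Finally, Minkowski's inequality shows that $-\sum_s(D_s\otimes I+I\otimes D_s)^2\le4L^2$ on $\Pi_L\otimes\Pi_L$. Multiplication of functions intertwines this operator with $-\Delta$, which gives (T4). ∎

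Theorem 3.1 also covers exact observations. Let $\sigma=0$, $f\in A_2^\beta(B)$ and $\varrho\in R^{d/2}(B)$. With the largest admissible $N$ it gives
$$\widehat c_k-c_k=O_P\big((n/\log^2n)^{-1/2-\beta/d}\big).$$
Up to the logarithm, this is the optimal order for Monte Carlo integration with freely chosen points [10], although here even the sampling density is unknown.

Our proofs need a density that is bounded away from zero and smooth on the whole homogeneous space. They do not cover Legendre polynomials or other systems on domains with boundary, nor orders $N=o(n)$ beyond (2).
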